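# Sharp comparison theorems for a preconditioned Jacobi-type method for multi-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Najafi-Kalyani and Beik [J. Mahani Math. Res. Cent. 10(2) (2021) 21–31] stated that adding a subdiagonal to the first-column preconditioner of a strong $\mathcal M$-tensor cannot increase the spectral radius of an irreducible Jacobi-type iteration tensor. We show that this statement is false, and replace it by sharp comparison theorems that need no irreducibility. Consider a preconditioner built from the majorization matrix, with any sparsity pattern and with parameters in $[0,\alpha]$, $\alpha<1$. If it gives spectral radius $\rho$, then every entrywise larger preconditioner with unit diagonal that preserves the $\mathcal Z$-tensor property gives at most $\max\{\rho,\rho^2/(1-\alpha+\alpha\rho^2)\}$. No smaller bound holds in all dimensions. For parameters in $[0,1]$, we characterize the patterns for which enlargement never increases the spectral radius. In this range we also prove the sharp bounds $\rho^{1/2}$ and $\rho^{2/3}$ when the off-diagonal part of the smaller preconditioner has at most one nonzero entry per row, or one nonzero column, respectively. Finally, we give a preconditioner with the structure used by Najafi-Kalyani and Beik that is at least as good as both theirs and the first-column one. For positive right-hand sides, the results also hold for the local convergence factor.

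**Keywords:** Iterative method, multi-linear system, strong $\mathcal M$-tensor, preconditioning, comparison theorem.

**2020 MSC:** 15A69, 65F10, 65H10.

## 1. Introduction

This paper concerns the multi-linear system

$$\mathcal Ax^{m-1}=b,\qquad (\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\tag{1}$$

where $\mathcal A$ is a real tensor of order $m\ge2$ and dimension $n\ge2$. Throughout, $\mathcal A$ is a strong $\mathcal M$-tensor, scaled so that $a_{i\dots i}=1$. For $b>0$ the system has a unique positive solution $x_*$ [5].

Inequalities and the positive part $v^+$ are understood entrywise, and $x^{[p]}=(x_1^p,\dots,x_n^p)^T$. A matrix multiplies a tensor along the first index. The unit tensor is $\mathcal I_m$, and $M(\mathcal A)=(a_{ij\dots j})$ is the majorization matrix. We write

$$\mathcal A=\mathcal I_m-\mathcal B,\qquad B=(b_{ij})=M(\mathcal B).$$

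Thus $\mathcal B\ge0$ and $b_{ii}=0$.

Splitting methods for (1) are often combined with a preconditioner $I+Q$, where $q_{ij}=\alpha_{ij}b_{ij}$ and $\alpha_{ij}\in[0,1]$. For matrices, the first-column choice goes back to Milaszewicz [13] and was parametrized in [10]. General patterns are compared with the unpreconditioned method in [16, 17]. A comparison between $I+Q$ and $I+B$ is stated in [15] under an additional entrywise condition. For tensors, particular patterns are studied in [3, 11, 12, 18], and a general class is studied by Beik, Najafi-Kalyani and Jbilou [1].

The main theorem of Najafi-Kalyani and Beik [14, Theorem 3.6] compares two preconditioners with $Q\le Q'$ and asserts that the larger is at least as good. Such comparisons are delicate. Elsner [7] showed that ordering the approximate inverses of two weak regular splittings does not in general order their spectral radii. The usual comparison lemma for tensors assumes that a Perron vector $x$ of an iteration tensor satisfies $\mathcal Ax^{m-1}\ge0$; see [11, Lemma 6]. We shall see that this assumption can fail in the setting of [14], and that the conclusion can fail with it.

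Our main result, Theorem 3.5, needs no such assumption and applies to all patterns. It gives the exact worst-case spectral radius for $Q'$ in terms of the spectral radius for $Q$ and an upper bound $\alpha<1$ on the parameters of $Q$. Theorems 3.6 and 3.7 treat the full parameter range $[0,1]$. To our knowledge these three results are new also for $m=2$. Theorem 3.8 obtains the conclusion intended in [14], and more, for a modified preconditioner.

Section 2 describes the method and the modified preconditioner. Section 3 contains the comparison theorems, and Section 4 gives the counterexample and the examples proving sharpness. Section 5 concludes. We first collect the required background.

**Definition 1.1.** A number $\lambda\in\mathbb C$ is an eigenvalue of a tensor $\mathcal T$ if $\mathcal Tx^{m-1}=\lambda x^{[m-1]}$ for some $x\in\mathbb C^n\setminus\{0\}$. The largest modulus of an eigenvalue is denoted by $\rho(\mathcal T)$. A *$\mathcal Z$-tensor* has nonpositive off-diagonal entries. A *strong $\mathcal M$-tensor* has the form $\eta\mathcal I_m-\mathcal T$ with $\mathcal T\ge0$ and $\eta>\rho(\mathcal T)$.

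**Definition 1.2.** Associate with $\mathcal T\ge0$ the digraph having an arc $i\to j$ whenever $t_{ii_2\dots i_m}>0$ for some tuple $(i_2,\dots,i_m)$ containing $j$. The tensor is *weakly irreducible* if this digraph is strongly connected. Every tensor that is irreducible in the sense used in [14] is weakly irreducible.

**Lemma 1.3** ([4, Theorem 3]). *A $\mathcal Z$-tensor $\mathcal A$ is a strong $\mathcal M$-tensor if and only if $\mathcal Ax^{m-1}>0$ for some $x>0$.*

**Lemma 1.4** (see [8]). *A weakly irreducible tensor $\mathcal T\ge0$ has a positive eigenvector for $\rho(\mathcal T)$. For every $\mathcal T\ge0$,*

$$\rho(\mathcal T)=\inf_{x>0}\max_i\frac{(\mathcal Tx^{m-1})_i}{x_i^{m-1}}.$$

The formula needs no irreducibility. For "$\le$", compare an eigenvector $w$ with $x$ at an index maximizing $|w_i|/x_i$. For "$\ge$", add $\delta>0$ to all entries of $\mathcal T$ and take a limit point of the normalized positive eigenpairs as $\delta\to0$.

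## 2. Proposed preconditioner

For a nonnegative matrix $Q$ with zero diagonal, put

$$D_Q=\operatorname{diag}(QB),\qquad N_Q=B-Q+QB-D_Q.$$

We call $Q$ *admissible* if $N_Q\ge0$, or equivalently if $(I+Q)\mathcal A$ is a $\mathcal Z$-tensor. Every $Q$ with $0\le Q\le B$ is admissible. The Jacobi-type splitting is

$$(I+Q)\mathcal A=(I-D_Q)\mathcal I_m-\mathcal F_Q,\qquad \mathcal F_Q=N_Q\mathcal I_m+(I+Q)(\mathcal B-B\mathcal I_m)\ge0.\tag{2}$$

Its iteration tensor is $\mathcal T_Q=(I-D_Q)^{-1}\mathcal F_Q$, and the method reads

$$x_k=\big[\mathcal T_Qx_{k-1}^{m-1}+(I-D_Q)^{-1}(I+Q)b\big]^{[1/(m-1)]},\qquad k=1,2,\dots\tag{3}$$

We use two measures of speed. The first is $\rho_Q=\rho(\mathcal T_Q)$, as in [14, 18]. The second, defined for $b>0$, is the *local convergence factor* $\kappa_Q$. It is the spectral radius of the Jacobian at $x_*$ of the map in (3); compare [9].

Zhang, Liu and Chen [18] take $Q=S$, where $0\le S\le B$ vanishes outside the first column. Najafi-Kalyani and Beik take $Q=R$, where $0\le R\le B$ vanishes outside the first column and the subdiagonal. Their Theorem 3.6 states that $\rho_R\le\rho_S<1$ if $S\le R$ and $\mathcal T_S$ is irreducible.

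**Remark 2.1.** Example 4.1 disproves the inequality $\rho_R\le\rho_S$. The argument in [14] uses the nonnegativity of $(I+S)^{-1}\mathcal F_S$, denoted there by $\bar{\mathscr F}_3$. The diagonal entries of this tensor are $-s_{i1}b_{1i}$, which can be negative.

We propose the following modification. Let $0\le R\le B$ be any matrix with zero first row. Write $R=S_R+K$, where $S_R$ contains the first column of $R$ and $K$ contains the other columns. Define

$$\hat P=(I+K)(I+S_R)=I+\hat R,\qquad \hat R=R+KS_R.\tag{4}$$

Composing preconditioners is a familiar idea for matrices; see, for instance, [6]. For the matrix $R$ of [14], the only change is

$$\hat r_{i1}=r_{i1}+r_{i,i-1}\,r_{i-1,1},\qquad i=3,\dots,n.$$

Thus $\hat R$ still vanishes outside the first column and the subdiagonal, and forming it takes $n-2$ further multiplications and additions.

## 3. Convergence and comparison analyses

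We first reduce the comparison of tensors to a comparison of matrices. Let $\mathbb J$ be the set of matrices $J\ge B$ with $\rho(J)<1$. For admissible $Q$ and $J\ge B$, define

$$T_Q(J)=I-(I-D_Q)^{-1}(I+Q)(I-J)=(I-D_Q)^{-1}\big[N_Q+(I+Q)(J-B)\big].$$

**Lemma 3.1.** *Let $Q$ be admissible. Then $I-D_Q$ has positive diagonal entries, $\mathcal T_Q\ge0$, and $\rho_Q<1$. For $J\in\mathbb J$ we have $T_Q(J)\ge0$ and $\rho(T_Q(J))<1$. If also $J>B$, then $T_Q(J)>0$.*

*Proof.* Choose $x>0$ with $\mathcal Ax^{m-1}>0$. By (2),
$$(I-D_Q)x^{[m-1]}>\mathcal F_Qx^{m-1}\ge0.$$
Together with Lemma 1.4, this proves the first assertions. The signs of $T_Q(J)$ follow from its definition. Finally, $v=(I-J)^{-1}(1,\dots,1)^T$ is positive and satisfies $T_Q(J)v<v$. ∎

Put $f(y)=\mathcal B\,(y^{[1/(m-1)]})^{m-1}$ for $y>0$, and let $J(x)$ be the Jacobian of $f$ at $y=x^{[m-1]}$. Each component of $f(y)-By$ is a nonnegative combination of geometric means. It is therefore nondecreasing, concave and homogeneous of degree one. Consequently, for $x,w>0$,

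$$J(x)\ge B,\qquad J(x)x^{[m-1]}=\mathcal Bx^{m-1},\qquad \mathcal Bw^{m-1}\le J(x)w^{[m-1]}.\tag{5}$$

**Lemma 3.2.** *For admissible $Q$,*

$$\rho_Q=\inf\{\rho(T_Q(J(x))):\ x>0,\ J(x)\in\mathbb J\}.$$

*If $\mathcal T_Q$ is weakly irreducible, then the matrices $T_Q(J(x))$ are irreducible and the infimum is attained. If $b>0$, then $J(x_*)\in\mathbb J$ and $\kappa_Q=\rho(T_Q(J(x_*)))$.*

*Proof.* By (5), $\mathcal T_Qw^{m-1}\le T_Q(J(x))w^{[m-1]}$, with equality for $w=x$. Lemma 1.4 gives $\rho_Q\le\rho(T_Q(J(x)))$.

Given $\rho_Q<s<1$, choose $x>0$ with $\mathcal T_Qx^{m-1}\le sx^{[m-1]}$. Then $T=T_Q(J(x))$ has spectral radius at most $s$. Hence $I-J(x)$ is invertible and

$$(I-J(x))^{-1}=(I-T)^{-1}(I-D_Q)^{-1}(I+Q)\ge0.$$

So $I-J(x)$ is a nonsingular M-matrix, which means that $J(x)\in\mathbb J$. This proves the formula.

If $\mathcal T_Q$ is weakly irreducible, we may take $s=\rho_Q$. Moreover, $T_Q(J(x))$ is the Jacobian of $x^{[m-1]}\mapsto\mathcal T_Qx^{m-1}$, so it has the digraph of $\mathcal T_Q$.

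If $b>0$, then $J(x_*)x_*^{[m-1]}=x_*^{[m-1]}-b<x_*^{[m-1]}$, so $J(x_*)\in\mathbb J$. In the variable $x^{[m-1]}$, the Jacobian of (3) at the solution is $T_Q(J(x_*))$. The change of variable acts on this Jacobian by a similarity. ∎

**Remark 3.3.** Let $\phi$ be continuous on $[0,1)$, and suppose that

$$\rho(T_{Q'}(J))\le\phi\big(\rho(T_Q(J))\big)\qquad\text{for all }J\in\mathbb J\text{ with }J>B.$$

By continuity this holds on all of $\mathbb J$. Taking a minimizing sequence for $Q$ in Lemma 3.2 gives $\rho_{Q'}\le\phi(\rho_Q)$, and taking $J=J(x_*)$ gives $\kappa_{Q'}\le\phi(\kappa_Q)$. If $\mathcal T_Q$ is weakly irreducible, strict inequalities for the matrices $J(x)\in\mathbb J$ carry over as well, because the infimum is attained.

All proofs below use this reduction. Hence, for $b>0$, **Theorems 3.5–3.8 remain true with $\kappa$ in place of $\rho$ throughout**.

We shall repeatedly use one identity. Given $J$, $z>0$ and $\sigma<1$, put

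$$\nu=1-\sigma,\qquad t=(I-J)z,\qquad g_{ij}=t_j+\nu b_{ji}z_i.\tag{6}$$

For every admissible $Q$,

$$\big[(I-D_Q)(\sigma z-T_Q(J)z)\big]_i=\big[(I+Q)t-\nu(I-D_Q)z\big]_i=t_i-\nu z_i+\sum_jq_{ij}g_{ij}.\tag{7}$$

**Lemma 3.4.** *Let $Q,Q'$ be admissible, let $J\in\mathbb J$, and let $T_Q(J)$ be irreducible with Perron pair $(\sigma,z)$. If $\sum_j(q'_{ij}-q_{ij})g_{ij}\ge0$ for all $i$, then $\rho(T_{Q'}(J))\le\sigma$. The inequality is strict if $Q'\ne Q$ and the sum is positive in every row in which $Q'$ and $Q$ differ.*

*Proof.* By (7), $T_{Q'}(J)z\le\sigma z$, which gives the first assertion. Under the additional hypothesis, this inequality is strict in the rows where $Q'$ and $Q$ differ. If $\rho(T_{Q'}(J))=\sigma$, a nonnegative left Perron vector $w\neq 0$ of $T_{Q'}(J)$ must vanish in those rows. The two iteration matrices agree in all other rows, so $w^TT_Q(J)=\sigma w^T$. Irreducibility forces $w>0$, a contradiction. ∎

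We now prove the main result. The residual $(I-J)z$ of a Perron vector need not be nonnegative. We therefore solve a truncated eigenvalue problem, whose residual is nonnegative by construction, and estimate the effect of the truncation.

**Theorem 3.5.** *Let $\mathcal A$ be a strong $\mathcal M$-tensor, let $0\le Q\le B$, and let $Q'\ge Q$ be admissible.*

*(i) If $Q\le\alpha B$ with $0\le\alpha<1$, then*

$$\rho_{Q'}\le\max\Big\{\rho_Q,\ \frac{\rho_Q^2}{1-\alpha+\alpha\rho_Q^2}\Big\}<1.\tag{8}$$

*In particular, $\rho_{Q'}\le\rho_Q$ if $\alpha(1+\rho_Q)\le1$, and hence whenever $\alpha\le1/2$. For each $m$, each $\alpha\in[0,1)$ and each prescribed value $\rho_Q\in(0,1)$, the maximum in (8) is the supremum of $\rho_{Q'}$ over all such $\mathcal A,Q,Q'$ of all dimensions.*

*(ii) If $Q\le\alpha B$ with $\alpha\ge0$ and $\alpha(1+\rho_Q)<1$, if $\mathcal B$ is weakly irreducible, and if $Q'\ne Q$, then $\rho_{Q'}<\rho_Q$.*

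*(iii) If $Q\le(I-D_Q)B$, then $\rho_{Q'}\le\rho_Q$.*

*Proof.* Fix $J\in\mathbb J$ such that $J$ and $T=T_Q(J)$ are irreducible. This covers every $J>B$ in $\mathbb J$. In case (ii) it also covers every $J(x)\in\mathbb J$, because $\mathcal T_Q\ge(1-\alpha)\mathcal B$ is then weakly irreducible. Write

$$A=I-J,\qquad D=D_Q=\operatorname{diag}(d_i),\qquad \rho=\rho(T).$$

Then $A^{-1}>0$ and $0<\rho<1$.

*Step 1: the truncated problem.* For $t$ in the standard simplex, the vector $w(t)=(I-D)A^{-1}t$ is positive. The entries of $(\nu w(t)-Qt)^+$ sum to one for exactly one $\nu>0$, namely

$$\nu(t)=\min_{\emptyset\ne\Lambda\subseteq\{1,\dots,n\}}\frac{1+\sum_{i\in\Lambda}(Qt)_i}{\sum_{i\in\Lambda}w_i(t)}.$$

This function is continuous. By Brouwer's theorem, the map $t\mapsto(\nu(t)w(t)-Qt)^+$ has a fixed point $t$. Put

$$\nu=\nu(t),\qquad \sigma=1-\nu,\qquad z=A^{-1}t>0,\qquad e=\big(Qt-\nu(I-D)z\big)^+.$$

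Then

$$(I+Q)t=\nu(I-D)z+e,\qquad 0\le t\le\nu z,\qquad e_it_i=0\ \text{ for all } i.\tag{9}$$

Since $Q'\ge Q$ and $D_{Q'}\ge D$, we have $(I+Q')t\ge\nu(I-D_{Q'})z$. By (7),

$$\rho(T_{Q'}(J))\le\sigma.\tag{10}$$

The choice $Q'=Q$ shows that $\sigma\ge\rho>0$. If $e=0$, then $Tz=\sigma z$, and so $\sigma=\rho$.

*Step 2: the truncated rows.* Suppose that $t_i=0$. Then $z_i=(Jz)_i\ge(Bz)_i$, and (9) gives

$$(Bt)_i\le\nu z_i,\qquad e_i=(Qt)_i-\nu(1-d_i)z_i.\tag{11}$$

Under the hypothesis of (iii), $(Qt)_i\le(1-d_i)(Bt)_i$. Thus $e=0$, and (iii) follows from (10) and Remark 3.3.

From now on let $Q\le\alpha B$ and $\varepsilon=1-\alpha>0$. For each $j$ we have $z_j=t_j+(Jz)_j\ge t_j+b_{ji}z_i$. Therefore

$$\alpha z_i\ge(Qz)_i\ge(Qt)_i+d_iz_i.$$

Hence $(1-d_i)z_i\ge\varepsilon z_i+(Qt)_i$, and (11) yields

$$e_i\le\alpha\sigma(Bt)_i-\varepsilon\nu z_i\le(\alpha\sigma-\varepsilon)(Bt)_i\qquad\text{whenever }t_i=0.\tag{12}$$

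*Step 3: the effect on the eigenvalue.* Suppose that $e\ne0$. By (9) and (12), $\alpha\sigma-\varepsilon>0$ and $e\le(\alpha\sigma-\varepsilon)Bt$. Choose $u>0$ with

$$u^T(I-D)T=\rho\,u^T(I-D),\qquad u^T(I-D)z=1.$$

Since $(I+Q)t=(I-D)(I-T)z$, we obtain from (9)

$$u^T(I+Q)t=1-\rho,\qquad u^Te=\sigma-\rho>0.$$

Also $(I-D)T\ge B-Q$, so $u^T(B-Q)\le\rho u^T$. It follows that

$$\rho(1-\rho)=\rho\,u^Tt+\rho\,u^TQt\ge u^TBt-(1-\rho)u^TQt\ge(\varepsilon+\alpha\rho)\,u^TBt.$$

Combining these relations gives

$$(\sigma-\rho)(\varepsilon+\alpha\rho)\le(\alpha\sigma-\varepsilon)\rho(1-\rho),$$

which simplifies to $\sigma(\varepsilon+\alpha\rho^2)\le\rho^2$. We have proved the following alternative:

$$e=0\ \text{ and }\ \sigma=\rho,\qquad\text{or}\qquad \rho<\sigma\le\frac{\rho^2}{\varepsilon+\alpha\rho^2}.\tag{13}$$

Now (8) follows from (10) and Remark 3.3. The identity

$$\varepsilon+\alpha\rho^2-\rho=(1-\rho)\big(1-\alpha(1+\rho)\big)$$

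shows that $\rho^2/(\varepsilon+\alpha\rho^2)\le\rho$ when $\alpha(1+\rho)\le1$. Sharpness is proved in Example 4.2.

*Step 4: strictness.* Take $J=J(x)$ attaining the infimum in Lemma 3.2, or $J=J(x_*)$ in the case of $\kappa$. Then $\alpha(1+\rho)<1$, so the first case of (13) holds and $z$ is a Perron vector of $T$. If $t_i=0$, then (11) and (12) give $0=e_i\le(\alpha\rho-\varepsilon)\nu z_i<0$, which is impossible. Thus $t>0$, all $g_{ij}$ are positive, and Lemma 3.4 proves (ii). ∎

For the pair of [14], part (iii) gives a condition that can be read from the entries of $\mathcal A$. With $s_{i1}=\alpha_{i1}b_{i1}$ and $S\le R$, we have $\rho_R\le\rho_S$ whenever

$$\alpha_{i1}\,(1+a_{i1\dots1}\,a_{1i\dots i})\le1,\qquad i=2,\dots,n.$$

The next theorem identifies the patterns for which parameters in $[0,1]$ need no further restriction. For every other pattern, the threshold $\alpha(1+\rho_Q)=1$ is exact.

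**Theorem 3.6.** *Fix $m$, $n$ and two sets $G\subseteq H$ of off-diagonal positions. The following are equivalent.*

*(a) The inequality $\rho_{Q'}\le\rho_Q$ holds for every strong $\mathcal M$-tensor and all $0\le Q\le Q'\le B$ such that $Q$ vanishes outside $G$ and $Q'$ vanishes outside $H$.*

*(b) There are no three distinct indices $i,j,k$ with $(i,j)\in H$ and $(j,k)\in G$.*

*If (b) fails, then for all $\alpha\in(0,1]$ and $s\in(0,1)$ with $\alpha(1+s)>1$, there is a counterexample to (a) with $Q\le\alpha B$ and $\rho_Q=s$.*

*Proof.* Assume (b). Take $J\in\mathbb J$ with $J>B$, let $(\sigma,z)$ be the Perron pair of $T_Q(J)$, and use the notation (6). With $D_Q=\operatorname{diag}(d_i)$, we have $(I+Q)t=\nu(I-D_Q)z$. By Lemma 3.4 it suffices to show that $g_{ij}\ge0$ for $(i,j)\in H$.

By (b), row $j$ of $Q$ vanishes outside column $i$. If $q_{ji}=0$, then $t_j=\nu z_j>0$. Otherwise $(j,i)\in G\subseteq H$, so row $i$ of $Q$ vanishes outside column $j$. Eliminating $t_i$ from equations $i$ and $j$ gives

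$$(1-q_{ij}q_{ji})\,t_j=\nu\big[(1-d_j)z_j-q_{ji}(1-d_i)z_i\big].$$

Since $0<1-d_i\le1-q_{ij}q_{ji}$, we get $t_j\ge-\nu q_{ji}z_i\ge-\nu b_{ji}z_i$. This proves (a).

If (b) fails, relabel $(i,j,k)$ as $(3,2,1)$ and use Example 4.1, padding $B$ with zero rows and columns. ∎

The bound (8) tends to one as $\alpha\to1$ for fixed $\rho_Q>0$. For matrices $Q$ with at most one nonzero entry per row, as in [3, 12, 18], there is a bound valid on the whole parameter range.

**Theorem 3.7.** *Let $\mathcal A$ be a strong $\mathcal M$-tensor and let $0\le Q\le Q'\le B$.*

*(i) If each row of $Q$ has at most one nonzero entry, then $\rho_{Q'}\le\rho_Q^{1/2}$.*

*(ii) If $Q$ has at most one nonzero column, then $\rho_{Q'}\le\rho_Q^{2/3}$. In particular, the matrices $S\le R$ of [14] satisfy $\rho_R\le\rho_S^{2/3}$.*

*For each value of $\rho_Q$ in $(0,1)$, the bound in (i) is sharp for $n\ge4$. The bound in (ii) is sharp for $n\ge3$, even for the pair $S,R$.*

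*Proof.* In both cases each row of $Q$ has at most one nonzero entry. Fix $J\in\mathbb J$ with $J>B$, and write $T=T_Q(J)$ and $D=D_Q=\operatorname{diag}(d_i)$. Choose $Q^*$ in the compact set $Q\le Q^*\le B$ so that $\sigma=\rho(T_{Q^*}(J))$ is maximal. Then $0<\sigma<1$. It suffices to prove $\rho(T)\ge\sigma^2$ in case (i) and $\rho(T)\ge\sigma^{3/2}$ in case (ii).

Let $z>0$ be the Perron vector of $T_{Q^*}(J)$. Use the notation (6), and put $h=(-t)^+$. By (7),

$$t_i=\nu z_i-\sum_jq^*_{ij}g_{ij}.\tag{14}$$

We next use a row exchange, as is customary for families of nonnegative matrices with independent rows (compare [2]). If $(Tz)_i>\sigma z_i$ for some $i$, then replacing row $i$ of $Q^*$ by that of $Q$ would give a positive iteration matrix with spectral radius above $\sigma$. Hence $Tz\le\sigma z$, that is,

$$(I+Q)t\ge\nu(I-D)z.\tag{15}$$

Since $-g_{ij}\le h_j$, relations (7) and (14) also give

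$$\sigma(I-D)z\le(I-D)Tz+(B-Q)h.\tag{16}$$

We claim that

$$h\le\nu Qz\qquad\text{and}\qquad\sigma h\le\nu z.\tag{17}$$

If $h_j>0$, then (15) and $t\le z$ give $h_j<(Qz)_j$. So the least $\tau\ge0$ with $h\le\tau Qz$ exists and satisfies $\tau<1$. If $h_j>0$, we also have

$$(Qz)_j<(Jz)_j=z_j+h_j.\tag{18}$$

Thus $(1-\tau)h\le\tau z$, and (17) will follow from $\tau\le\nu$.

Suppose that $\tau>\nu$. Choose $j$ with $h_j=\tau q_{jk}z_k>0$, where $q_{jk}$ is the nonzero entry of row $j$. Then $d_j=q_{jk}b_{kj}$, and (18) gives $z_j>(1-\tau)q_{jk}z_k$. Row $j$ of (15) yields

$$t_k>\big[\tau+\nu(1-\tau)(1-d_j)\big]z_k.\tag{19}$$

On the other hand, $-g_{kl}\le h_l$ for all $l$, and $-g_{kj}\le h_j-\nu q_{jk}z_k$. These upper bounds are nonnegative, so (14) and $Q^*\le B$ imply

$$t_k\le\nu(1-d_j)z_k+(Bh)_k.$$

Moreover, $(1-\tau)(Bh)_k\le\tau(Bz)_k\le\tau(z_k-t_k)$. Together these give $t_k\le[\tau+\nu(1-\tau)(1-d_j)]z_k$, contrary to (19). This proves (17).

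(i) Since $B-Q\le(I-D)T$, relations (16) and (17) give $\sigma z\le(1+\nu/\sigma)Tz=Tz/\sigma$. Hence $\rho(T)\ge\sigma^2$.

(ii) We may assume that $Q$ vanishes outside its first column. Row 1 of (15) gives $t_1\ge\nu z_1$. By (17) we have $g_{1j}\ge0$ for all $j$, so (14) gives the reverse inequality. Thus

$$t_1=\nu z_1,\qquad h_1=0,\qquad (Tz)_1=(Jz)_1=\sigma z_1.$$

Choose $k\ge2$ maximizing $b_{1k}z_k$. Since $(Bz)_1\le\sigma z_1$,

$$b_{1i}z_i\le\sigma z_1/2\qquad\text{for }i\ne k.\tag{20}$$

Put $s=\sqrt\sigma$, and define $y_k=z_k/s$ and $y_j=z_j+h_j$ for $j\ne k$. Then $y\ge z$, and (17) gives $y\ge s(z+h)$. We show that $Ty\ge s^3y$.

In row 1 we have $(Ty)_1\ge\sigma z_1\ge s^3y_1$. In row $k$, the equality $b_{kk}=0$ gives $[(I-D)T(y-z)]_k\ge[(B-Q)h]_k$. By (16), $(Ty)_k\ge\sigma z_k=s^3y_k$.

Now let $i\ne1,k$. Write $(I-D)T=U+V$, where $U=J-Q\ge B-Q$ and $V=QJ-D\ge0$. By (16),

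$$(1-d_i)(Ty)_i\ge s\,[U(z+h)]_i+(Vz)_i\ge s^3(1-d_i)z_i+(1-s)(Vz)_i.\tag{21}$$

This suffices if $h_i=0$. Otherwise put $\theta=q_{i1}z_1/z_i$. By (20), $d_i\le\sigma\theta/2$, and therefore

$$(Vz)_i=(\sigma\theta-d_i)z_i\ge\sigma\theta z_i/2.$$

Relations (18) and (15) give

$$\theta-1\le h_i/z_i\le\nu(\theta-1+d_i).$$

Thus $\sigma(\theta-1)\le\nu d_i\le\nu\sigma\theta/2$, and so $\theta\le2/(1+s^2)$. Since $(1-d_i)(\theta-1+d_i)\le\theta^2/4$, we obtain

$$s^3(1-d_i)h_i\le\frac{s^3\nu\theta^2z_i}{4}\le\frac{s(1+s)}{1+s^2}\,(1-s)\,\frac{\sigma\theta z_i}{2}\le(1-s)(Vz)_i.$$

Substitution in (21) gives $(Ty)_i\ge s^3y_i$. Hence $\rho(T)\ge\sigma^{3/2}$.

Sharpness is proved in Examples 4.1 and 4.3. ∎

It remains to analyze the preconditioner (4).

**Theorem 3.8.** *Let $\mathcal A$ be a strong $\mathcal M$-tensor and let $0\le S\le R\le B$, where $S$ vanishes outside the first column and $R$ has zero first row. Then $\hat R$ is admissible and*

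$$\rho_{\hat R}\le\min\{\rho_S,\rho_R\}<1.$$

*If $\mathcal T_S$ is weakly irreducible and $R\ne S$, then $\rho_{\hat R}<\rho_S$. If $\mathcal T_R$ is weakly irreducible and $\hat R\ne R$, then $\rho_{\hat R}<\rho_R$.*

*Proof.* The matrix $\hat R$ is nonnegative, and its diagonal is zero because $K$ has zero first row. Furthermore,

$$\hat P(I-B)=(I+K)(I-D_{S_R}-N_{S_R}),\qquad K\le B-S_R\le N_{S_R}.$$

So $\hat P(I-B)$ has nonpositive off-diagonal entries, and $\hat R$ is admissible.

Let $Q$ be $S$ or $R$. Take $J\in\mathbb J$ with $T_Q(J)$ irreducible, and use (6) for its Perron pair. The first row of $Q$ is zero, so $t_1=\nu z_1>0$. Also $\hat R\ge Q$ and $g_{ij}\ge t_j$. By Lemma 3.4 and Remark 3.3, it suffices to show that $(\hat R-Q)t$ is positive in every row where $\hat R$ and $Q$ differ.

For $Q=R$ this holds because $\hat R-R$ vanishes outside the first column. For $Q=S$ we have

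$$(\hat R-S)t=(S_R-S)t+K(I+S_R)t,\qquad (I+S_R)t\ge(I+S)t=\nu(I-D_S)z>0.$$

Thus $(\hat R-S)t$ is positive in each row where $S_R-S$ or $K$ is nonzero. In all other rows $\hat R$ and $S$ agree. ∎

## 4. Numerical results

The following examples are solved in closed form. In each, $m\ge2$ is arbitrary and $\mathcal A=(I-B)\mathcal I_m$. The matrix $B$ is irreducible, has row sums at most one, and has some row sum below one. Hence $\rho(B)<1$ and $\mathcal A$ is a strong $\mathcal M$-tensor. Since $J(x)=B$, we have $\rho_Q=\kappa_Q=\rho(T_Q(B))$.

**Example 4.1.** Let $c,\delta>0$ with $c+\delta<1$, let $0<\alpha\le1$, and take

$$B=\begin{bmatrix}0&\delta&c\\1&0&0\\0&1&0\end{bmatrix},\qquad S=\begin{bmatrix}0&0&0\\\alpha&0&0\\0&0&0\end{bmatrix},\qquad R=\begin{bmatrix}0&0&0\\\alpha&0&0\\0&1&0\end{bmatrix}.$$

With $p=(1-\alpha)/(1-\alpha\delta)$ and $q=\alpha c/(1-\alpha\delta)$,

$$T_S(B)=\begin{bmatrix}0&\delta&c\\p&0&q\\0&1&0\end{bmatrix},\qquad T_R(B)=\begin{bmatrix}0&\delta&c\\p&0&q\\1&0&0\end{bmatrix}.$$

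Their characteristic polynomials are

$$\chi_S(\lambda)=\lambda^3-(\delta p+q)\lambda-cp,\qquad \chi_R(\lambda)=\lambda^3-(\delta p+c)\lambda-\delta q,$$

and $\chi_R(\lambda)-\chi_S(\lambda)=(q-c)(\lambda-1)$. If $\alpha(1+\delta)>1$, then $q>c$, so $\chi_R(\rho_S)<0$ and $\rho_R>\rho_S$. For $\alpha<1$ the tensor $\mathcal T_S=T_S(B)\mathcal I_m$ is irreducible, and all hypotheses of [14, Theorem 3.6] hold. Table 1 shows one instance. There $\chi_S(3/4)=1/64$ and $\chi_R(3/4)=-3/128$, so $\rho_S<3/4<\rho_R$.

**Table 1.** Example 4.1 with $\alpha=8/9$, $\delta=3/4$ and $c=3/32$.

| Preconditioner | Characteristic polynomial | Spectral radius |
|---|---|---|
| $I$ | $\lambda^3-\frac34\lambda-\frac3{32}$ | 0.9228 |
| $I+S$, from [18] | $\lambda^3-\frac12\lambda-\frac1{32}$ | 0.7365 |
| $I+R$, from [14] | $\lambda^3-\frac{11}{32}\lambda-\frac3{16}$ | 0.7670 |
| $\hat P$, from (4) | $\lambda^3-\frac{39}{88}\lambda-\frac1{22}$ | 0.7121 |

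To complete the proof of Theorem 3.6, let $0<s<1$ with $\alpha(1+s)>1$, and take $\delta=s$. Then $p<s$. As $c$ runs from $0$ to $1-s$, the radius $\rho_S$ varies continuously from $\sqrt{sp}<s$ to $1$. Some $c$ therefore gives $\rho_S=s<\rho_R$.

For Theorem 3.7(ii), take $\alpha=1$ and $c=(1-\delta)s^2$ with $0<s<1$. Then $\rho_S=s$ and $\chi_R(\lambda)=\lambda^3-(1-\delta)s^2\lambda-\delta s^2$. Thus $\rho_R\to s^{2/3}$ as $\delta\to1$. Larger dimensions are obtained by padding $B$ with zeros.

**Example 4.2.** Let $n=k+1$ and $0<\mu<1$. Put $b_{1j}=\mu/k$ and $b_{j1}=\mu$ for $j\ge2$, with all other entries zero. Let $Q$ consist of the first row of $\alpha B$, and let $Q'=B$.

The only nonzero entries of $T_Q(B)$ can be $(1-\alpha)\mu/(k(1-\alpha\mu^2))$ at $(1,j)$ and $\mu$ at $(j,1)$, for $j\ge2$. Those of $T_B(B)$ are $\mu^2/(k-\mu^2)$ at $(j,l)$, for distinct $j,l\ge2$. Hence

$$\rho_Q^2=\frac{(1-\alpha)\mu^2}{1-\alpha\mu^2},\qquad \rho_{Q'}=\frac{(k-1)\mu^2}{k-\mu^2}.$$

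Given $0\le\alpha<1$ and $0<s<1$, choose $\mu^2=s^2/(1-\alpha+\alpha s^2)$. Then $\rho_Q=s$ and $\rho_{Q'}\to\mu^2$ as $k\to\infty$. The other term of the maximum in (8) is attained by $Q'=Q$. This proves the sharpness of (8).

For $\alpha=1$ and $k=2$ we have $\rho_Q=0$, while $\rho_{Q'}\to1$ as $\mu\to1$. So Theorem 3.7 has no analogue once a row of $Q$ may contain two nonzero entries.

**Example 4.3.** Let $n=4$ and $\delta,s\in(0,1)$. Let the nonzero entries of $B$ be

$$b_{12}=b_{43}=1,\qquad b_{21}=b_{34}=\delta,\qquad b_{23}=b_{32}=(1-\delta)s.$$

Let $Q$ retain the entries $(2,1)$ and $(3,4)$ of $B$, and let $Q'$ retain rows 2 and 3. The only cycle of $T_Q(B)$ is $2\to3\to2$, with both weights equal to $s$. The matrix $T_{Q'}(B)$ is the cycle $1\to2\to4\to3\to1$ with weights $1,\omega,1,\omega$, where $\omega=s\delta/(1-(1-\delta)s^2)$. Thus $\rho_Q=s$ and $\rho_{Q'}=\sqrt\omega\to\sqrt s$ as $\delta\to1$. With padding for $n>4$, this proves the sharpness of Theorem 3.7(i).

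## 5. Conclusion

Enlarging a preconditioner can slow down the Jacobi-type method, also for the pair considered in [14]. For parameters at most $\alpha<1$, we determined the exact worst case over all patterns and dimensions, and no loss occurs when $\alpha(1+\rho_Q)\le1$. For parameters in $[0,1]$, we characterized the patterns that never lose, and the sharp form of the comparison in [14] is $\rho_R\le\rho_S^{2/3}$. Changing $n-2$ entries of that preconditioner gives $\rho_{\hat R}\le\min\{\rho_S,\rho_R\}$. The analysis does not cover parameters above one that destroy the $\mathcal Z$-tensor property.
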